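# Parameter expansion for one-parameter mixtures: Global geometric convergence without separation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The EM algorithm for a finite mixture becomes arbitrarily slow as components merge, and Liu, Rubin & Wu (1998) left open whether parameter expansion can help. We give a monotone algorithm whose rate is bounded independently of the overlap. It expands the $K$-point mixing distribution to an arbitrary one, solves a concave problem in $2K$ variables, and returns to $K$ points by Gauss quadrature. The components come from a one-parameter exponential family with all exponential moments and at least $2K$ support points, and their parameters lie in a given compact interval.

When the population is such a mixture with at most $K$ components, the Kullback–Leibler error contracts at every step, from every start, by a factor that depends only on the family, $K$ and the interval. With $N$ observations and high probability, $O(\log N)$ steps bring the average loglikelihood within $O(1/N)$ of its global maximum. Convergence to the exact global maximum is geometric once $N$ exceeds a constant multiple of the sample size needed to detect all $K$ components. The constants are not explicit.

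The algorithm maximises a lower bound that is not derived from a complete-data model. We also prove that, for continuous exponential-family components, no smooth expansion of the usual complete-data model with finitely many sufficient statistics provides a covariance adjustment.

*Some key words:* EM algorithm; Finite mixture; Gauss quadrature; Global convergence; Minorisation; Moment space; Parameter expansion; Total positivity.

## 1. INTRODUCTION

Finite mixtures are a principal application of the EM algorithm (Dempster, Laird & Rubin, 1977), and a principal source of slow convergence (Redner & Walker, 1984). The rate approaches one as components merge, and with superfluous components convergence can be sublinear (Dwivedi et al., 2020). Even for a symmetric pair of normal components, the guarantee that holds without separation is of order $N^{1/2}$ iterations for $N$ observations (Wu & Zhou, 2021). Liu, Rubin & Wu (1998) accelerated EM in several other models by maximising over a larger parameter space and then mapping back. They reported that they had found no such expansion for mixtures.

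We show that, for mixtures of a one-parameter exponential family on a compact interval, a relaxed form of their idea removes the dependence on overlap. The larger parameter space is the set of all mixing distributions on the interval, and the reduction function is Gauss quadrature. This reduction preserves $2K-1$ moments but not the whole observed-data distribution. A polynomial correction of degree $2K$ pays for the discrepancy, and its sign ensures that reduction can only increase the function being maximised. The result is a minorisation–maximisation algorithm (Lange, Hunter & Yang, 2000), which we call PX-MM. Our main result is that, for a correctly specified population,

$$\mathrm{KL}(G^{(t+1)})\le\rho\,\mathrm{KL}(G^{(t)}),$$

where KL is the Kullback–Leibler error and one constant $\rho<1$ serves for every true and every current mixing distribution. Components of either may coincide or have arbitrarily small weights. We know of no earlier method of likelihood ascent for $K$-component mixtures with this property.

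The closest result on global convergence is that of Balanov & Bendory (2026). They prove, without a rate, that population EM with free weights converges for univariate normal location mixtures from any start with distinct means and positive weights. They count zeros of the gradient function of Lindsay (1983) by total positivity, a tool used for mixtures by Lindsay & Roeder (1993). We use the same device, but apply it to limits of normalised differences of mixing distributions, which yields a uniform rate. Wang, Charisopoulos & Fazel (2026) obtain local linear convergence of gradient methods for overfitted normal mixtures. Pilla & Lindsay (2001) and Yu (2010) accelerate EM for the weights of known components.

Gauss quadrature also underlies the moment estimators of Lindsay (1989) and Wu & Yang (2020). The latter project sample moments on to the moment space by a semidefinite program similar to our M step. Their estimator attains the optimal statistical rate for normal mixtures, but does not maximise the likelihood. Katsevich & Bandeira (2020) relate likelihood to moment matching when the overlap is strong.

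An example is worked in § 2. The algorithm and its population rate are derived in § 3, and finite samples are treated in § 4. In § 5 we prove the obstruction to expanding the usual complete-data model, and § 6 describes the limits of the results.

## 2. EXAMPLE: TWO NORMAL COMPONENTS

Suppose that two component means lie in $[-r,r]$. The usual complete-data model is

*Model O:*
$$Y\mid Z=k\sim N(x_k,1),\qquad \mathrm{pr}(Z=k)=\pi_k\quad(k=1,2).$$

Let the data be symmetric about zero, and let the current estimate put weight $\frac12$ at each of $\pm\theta$, where $\theta>0$. Ordinary EM preserves the symmetry and replaces $\theta$ by $\theta_{\rm EM}=E\{Y\tanh(\theta Y)\}$. If the population is $N(0,1)$, then $\theta_{\rm EM}=\theta-\theta^3+O(\theta^5)$, so the iterates approach zero like $t^{-1/2}$.

We enlarge the model to

*Model X:*
$$Y\mid x\sim N(x,1),\qquad x\sim\mu,$$

where $\mu$ is any distribution on $[-r,r]$. If $\mu$ has mean $m_1$, variance $v>0$ and third central moment $\kappa$, it is reduced to the distribution with mean $m_1$ on the two points

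$$m_1+\tfrac12\{\kappa/v\pm(\kappa^2/v^2+4v)^{1/2}\},$$

which has the same first three moments. In the symmetric case the steps of § 3·3 take the following form.

*Expanded E step.* Compute $\theta_{\rm EM}$ and a curvature bound $\varepsilon\ge0$, and form

$$q(x)=\frac{\theta_{\rm EM}-\theta}{2\theta}(x^2-\theta^2)-\varepsilon(x^2-\theta^2)^2 .$$

*Expanded M step and reduction.* Maximise $\int q\,d\mu$ minus a quadratic penalty, with matrix $H$, on the change in the first three moments. Reduction gives equal weights at $\pm\theta_+$, where

$$\theta_+^2=\theta^2+\frac{\theta_{\rm EM}-\theta}{2\theta(H_{22}+2\varepsilon)},$$

truncated to $[0,r^2]$.

For the $N(0,1)$ population, $\varepsilon=O(\theta^2)$ and $\theta_+^2/\theta^2=1-1/(2H_{22})+O(\theta^2)$. Here $H_{22}>\frac12$ and $H_{22}\to\frac12$ as $r\to0$. Convergence is therefore geometric, and is fast when the interval is short.

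## 3. BASIC THEORY OF PX-MM

### 3·1. *Notation and background*

Fix $K\ge2$, an interval $X=[-r,r]$ with $r>0$, and a probability measure $\nu$ on the real line. The following is assumed throughout §§ 3 and 4.

*Condition 1.* The transform $M(x)=\int e^{xy}\,d\nu(y)$ is finite for every real $x$, and the support of $\nu$ has at least $2K$ points.

The component densities relative to $\nu$ are $f(y\mid x)=e^{xy}/M(x)$, for $x\in X$. Centring $X$ at zero loses nothing, because $\nu$ can be tilted. Examples are the normal family with known variance, the Poisson family, and the binomial family with at least $2K-1$ trials.

The letters $c$ and $C$ denote positive constants that depend only on $(\nu,K,r)$ and may change between occurrences. Let $f_-(y)$ and $f_+(y)$ be the minimum and maximum of $f(y\mid x)$ over $X$. The function $1/f_-$ and each fixed $x$-derivative of $f$ are bounded by $Ce^{C|y|}$. These bounds justify the limits and derivatives taken under integrals below. We write $\|g\|_j$ for the largest absolute value on $X$ of $g$ and its first $j$ derivatives, and $|\cdot|$ for Euclidean and operator norms.

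Let $\mathcal P$ be the set of distributions on $X$, and $\mathcal G$ the subset with at most $K$ atoms. To each $G\in\mathcal G$ attach $K$ nodes in $X$ that include its atoms. If there are fewer than $K$ atoms, the remaining nodes are arbitrary and may be repeated. Put $n=2K-1$ and

$$p_G(y)=\int f(y\mid x)\,dG(x),\qquad m(\mu)=\Big(\int x^j\,d\mu\Big)_{j=1}^{n},\qquad\|G-G'\|=|m(G)-m(G')| .$$

The data are represented by a distribution $F$ with all exponential moments, such as an empirical distribution. The average loglikelihood and its gradient function are

$$\ell(G)=\int\log p_G\,dF,\qquad D_G(x)=\int\frac{f(y\mid x)}{p_G(y)}\,dF(y)-1 .$$

Note that $\int D_G\,dG=0$.

We use three classical facts; see, for example, Karlin & Studden (1966).

(i) A divided difference $g[\xi_0,\ldots,\xi_j]$, with possibly repeated nodes in $X$, is continuous in the nodes and bounded in absolute value by $\max_X|g^{(j)}|/j!$.

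(ii) A nonzero exponential polynomial $\sum_i g_i(y)e^{z_iy}$, with distinct real $z_i$ and $\sum_i(1+\deg g_i)\le k$, has at most $k-1$ real zeros, counted with multiplicity.

(iii) Every $\mu\in\mathcal P$ has a Gauss quadrature rule $R(\mu)\in\mathcal G$, equal to $\mu$ when $\mu\in\mathcal G$, such that

$$m\{R(\mu)\}=m(\mu),\qquad\int x^{2K}\,dR(\mu)\le\int x^{2K}\,d\mu. \tag{1}$$

The rule is computed from a tridiagonal eigenproblem (Golub & Welsch, 1969).

### 3·2. *Moments and zeros*

This subsection records two tools of known type. The first is a comparison of mixtures through their moments, as used by Wu & Yang (2020) and Doss et al. (2023) for normal components.

Let $\mathcal L$ be the class of functionals $\Lambda(g)=\sum_{j=0}^n c_j\,g[\xi_0,\ldots,\xi_j]$ with nodes in $X$ and coefficients not all zero. Each is a nonzero combination of values and derivatives at nodes of total multiplicity $2K$. Hence $u(y)=\Lambda\{f(y\mid\cdot)\}$ is a nonzero exponential polynomial with at most $2K-1$ real zeros. By Condition 1, $\int|u|\,d\nu>0$. Continuity and compactness then give

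$$\int|u|\,d\nu\ge c\,|(c_0,\ldots,c_n)|, \tag{2}$$

uniformly in the nodes.

For $G,G'\in\mathcal G$, list their $2K$ nodes as $\xi_0,\ldots,\xi_n$, and put $B_j(x)=\prod_{i<j}(x-\xi_i)$. Newton's interpolation formula gives

$$\int g\,d(G'-G)=\sum_{j=1}^n c_j\,g[\xi_0,\ldots,\xi_j],\qquad c_j=\int B_j\,d(G'-G). \tag{3}$$

Here $|c_j|\le(1+r)^j\|G'-G\|$. Conversely, $\|G'-G\|\le C|(c_1,\ldots,c_n)|$, because the monomials are combinations of the $B_j$ with bounded coefficients. Thus

$$\int|p_{G'}-p_G|\,d\nu\ge c\|G'-G\|,\qquad|p_{G'}(y)-p_G(y)|\le Ce^{C|y|}\|G'-G\| .$$

Pinsker's inequality and the $\chi^2$ upper bound on Kullback–Leibler divergence complete the proof of the following.

LEMMA 1. *For $G,G'\in\mathcal G$ and $g\in C^n(X)$,*

$$\Big|\int g\,d(G'-G)\Big|\le C\|g\|_n\|G'-G\|,\qquad\int|p_{G'}-p_G|\,d\nu\ge c\|G'-G\|, \tag{4}$$

$$c\|G'-G\|^2\le\int p_{G'}\log(p_{G'}/p_G)\,d\nu\le C\|G'-G\|^2. \tag{5}$$

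*In particular, $m(G)$ determines $G\in\mathcal G$.*

The second tool is a form of Descartes' rule of signs. Take $\Lambda\in\mathcal L$ and $G\in\mathcal G$, and define

$$u(y)=\Lambda\{f(y\mid\cdot)\},\qquad D(x)=\int f(y\mid x)\frac{u(y)}{p_G(y)}\,d\nu(y). \tag{6}$$

Let $y_1,\ldots,y_k$ be the points at which $u$ changes sign, and suppose that $D$ has at least $k+1$ real zeros, counted with multiplicity. Then so does $MD$. It follows that $u/p_G$ is $\nu$-orthogonal to the corresponding $(k+1)$-dimensional space of exponential polynomials.

This space contains a nonzero $v$ that vanishes at $y_1,\ldots,y_k$. By (ii), these are its only zeros and they are simple. The product $uv$ therefore has constant sign and vanishes only where $u$ does. Hence $\int uv/p_G\,d\nu\ne0$, a contradiction. This proves the next lemma.

LEMMA 2. *In (6), the number of real zeros of $D$, counted with multiplicity, is at most the number of distinct real zeros of $u$. In particular, it is at most $2K-1$.*

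### 3·3. *Formal definition of* PX-MM

We first bound the curvature of $\ell$ in terms of moments. Put

$$a(y)=\Big(\frac{\partial_x^jf(y\mid0)}{j!}\Big)_{j=1}^n,\qquad b(y)=\frac{(1+2r)^{2K}-(1+r)^{2K}}{(2K)!}\max_{x\in X}|\partial_x^{2K}f(y\mid x)| .$$

Subtract from $f(y\mid\cdot)$ its Taylor polynomial of degree $n$ at zero. The $j$th derivative of the remainder is bounded by $r^{2K-j}\max_X|\partial_x^{2K}f|/(2K-j)!$. Applying (3) to this remainder gives

$$|p_{G'}(y)-p_G(y)-a(y)^{\rm T}\Delta|\le b(y)|\Delta|,\qquad\Delta=m(G')-m(G), \tag{7}$$

for $G,G'\in\mathcal G$. Define

$$H=\int\frac{(1+r)aa^{\rm T}+(1+r^{-1})b^2I}{f_-^2}\,dF,\qquad J(G,G')=\int\frac{(p_{G'}-p_G)^2}{f_+^2}\,dF .$$

The matrix $H$ is computed once. It is positive definite because $b>0$: otherwise $e^{xy}/M(x)$ would be a polynomial in $x$, which is impossible when $M$ is entire and $\nu$ is nondegenerate. Both $p_G$ and $p_{G'}$ lie between $f_-$ and $f_+$, so Taylor's theorem for the logarithm and (7) give

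$$\int D_G\,dG'-\tfrac12\Delta^{\rm T}H\Delta\ \le\ \ell(G')-\ell(G)\ \le\ \int D_G\,dG'-\tfrac12J(G,G'). \tag{8}$$

Let the current estimate be $G$, with nodes $x_1,\ldots,x_K$, and put $P(x)=\prod_k(x-x_k)$. The next estimate $G^+$ is obtained as follows.

*Expanded E step.* Let $h$ be the polynomial of degree at most $2K-1$ that interpolates $D_G$ at the zeros of $P^2$, with their multiplicities. Put

$$\varepsilon=\max_X|D_G^{(2K)}|/(2K)!,\qquad q=h-\varepsilon P^2 .$$

*Expanded M step.* Find $\hat\mu\in\mathcal P$ that maximises

$$Q(\mu\mid G)=\ell(G)+\int q\,d\mu-\tfrac12\{m(\mu)-m(G)\}^{\rm T}H\{m(\mu)-m(G)\}.$$

*Reduction.* Set $G^+=R(\hat\mu)$.

When $G$ has $K$ distinct atoms with weights $\pi_k$, the polynomial $h$ is determined by the output of the ordinary E step. Indeed, $\pi_k\{1+D_G(x_k)\}$ is the average posterior probability of component $k$, and $\pi_kD_G'(x_k)$ is the average of that probability times $y-M'(x_k)/M(x_k)$. The only additional quantity is $\varepsilon$, which requires a one-dimensional maximisation.

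The function $Q$ is a concave quadratic in the moments $m_1,\ldots,m_{2K}$ of $\mu$. With $m_0=1$, these range over the compact set on which the matrices $(m_{i+j})_{i,j=0}^{K}$ and $(r^2m_{i+j}-m_{i+j+2})_{i,j=0}^{K-1}$ are nonnegative definite (Karlin & Studden, 1966, Ch. IV). The M step is therefore a semidefinite program whose size does not depend on the number of observations. Since $H$ is positive definite, $m(\hat\mu)$ is unique, and so is $G^+$.

The remainder formula for Hermite interpolation gives

$$0\le D_G-q\le2\varepsilon P^2\ \text{ on }X,\qquad\int q\,dG=0. \tag{9}$$

By (8) and (9), $\ell(G')\ge Q(G'\mid G)$ for $G'\in\mathcal G$. The coefficient of $x^{2K}$ in $q$ is $-\varepsilon\le0$, so (1) shows that reduction does not decrease $Q$. Consequently $G^+$ itself maximises $Q(\cdot\mid G)$ over all of $\mathcal P$, and

$$\ell(G^+)\ge Q(G^+\mid G)\ge Q(\mu\mid G)\qquad(\mu\in\mathcal P). \tag{10}$$

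Now let $\Delta=m(G^+)-m(G)$ and $\tilde q(x)=q(x)-(x,\ldots,x^n)H\Delta$. The first-order condition for the maximum is $\int\tilde q\,d\mu\le\int\tilde q\,dG^+$ for every $\mu\in\mathcal P$. Taking point masses for $\mu$ shows that the polynomial $S=\int\tilde q\,dG^+-\tilde q$ satisfies

$$S\ge0\ \text{ on }X,\qquad\int S\,dG^+=0,\qquad\|S+q\|_{2K}\le C(|H|+\|q\|_n)\,\|G^+-G\| . \tag{11}$$

The last bound uses (4) and $\int q\,dG^+=\int q\,d(G^+-G)$. Taking instead $\mu=G$ gives $\int q\,dG^+\ge\Delta^{\rm T}H\Delta$. With (10), this proves monotonicity.

THEOREM 1. *Under Condition 1, for every dataset and every $G\in\mathcal G$, the update $G^+$ is well defined and*

$$\ell(G^+)-\ell(G)\ge\tfrac12\Delta^{\rm T}H\Delta\ge0,\qquad\Delta=m(G^+)-m(G).$$

*The same holds for any $F$ with all exponential moments.*

### 3·4. *A uniform lower bound on the step*

Fix $G^*\in\mathcal G$, and let $F^*$ have density $p_{G^*}$. Write $D_G^*$, $H^*$ and $J^*$ for the quantities computed from $F^*$ in place of $F$. Then

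$$D_G^*(x)=\int f(y\mid x)\frac{p_{G^*}(y)-p_G(y)}{p_G(y)}\,d\nu(y),\qquad\|D_G^*\|_{2K}\le C\|G-G^*\| . \tag{12}$$

Also $cI\le H^*\le CI$, because $f_-\le p_{G^*}\le f_+$. We measure the discrepancy between $F$ and $F^*$ by

$$\eta=\sup_{G\in\mathcal G}\|D_G-D_G^*\|_{2K}+|H-H^*|+\sup_{G\ne G'\in\mathcal G}\frac{|J(G,G')-J^*(G,G')|}{\|G-G'\|^2}. \tag{13}$$

We claim that there is $c_0>0$, depending only on $(\nu,K,r)$, such that

$$\eta\le c_0\|G-G^*\|\quad\text{implies}\quad\|G^+-G\|\ge c_0\|G-G^*\| . \tag{14}$$

Suppose not. Then there are sequences $F_i$, $G_i^*$ and $G_i$, with $\delta_i=\|G_i-G_i^*\|>0$, for which

$$\eta_i/\delta_i\to0,\qquad\|G_i^+-G_i\|/\delta_i\to0. \tag{15}$$

We derive a contradiction in four steps.

*Step 1: passage to a limit.* Take a subsequence along which the nodes of $G_i$ and $G_i^*$ converge, $G_i$ converges weakly to some $G\in\mathcal G$, and the coefficients in (3) for $(G_i^*-G_i)/\delta_i$ converge. The norms of these coefficient vectors are bounded above and away from zero. By (i), there is $\Lambda\in\mathcal L$ such that

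$$\delta_i^{-1}\int g_i\,d(G_i^*-G_i)\to\Lambda(g)\quad\text{whenever }\|g_i-g\|_n\to0. \tag{16}$$

Define $u$ and $D$ from $\Lambda$ and $G$ by (6). By (12), (15) and dominated convergence, $D_{G_i}/\delta_i\to D$ in $C^{2K}(X)$. Hence $P_i$, $\varepsilon_i/\delta_i$ and $q_i/\delta_i$ converge. For the rest of this argument, $P$, $\varepsilon$ and $q$ denote their limits.

The $\delta_i$ are bounded, so $\eta_i\to0$ and the $H_i$ are bounded. By (11) and (15), $S_i/\delta_i\to-q$ in $C^{2K}(X)$. Thus, on $X$,

$$q\le0,\qquad0\le D-q\le2\varepsilon P^2. \tag{17}$$

Moreover, (6) gives

$$\Lambda(D)=\int u^2/p_G\,d\nu>0. \tag{18}$$

*Step 2: positivity in the limit.* Let $g$ be smooth and nonnegative on $X$. Since $P_i$ vanishes on the support of $G_i$, (16) gives

$$\Lambda(P^2g)=\lim\delta_i^{-1}\int P_i^2g\,dG_i^*\ge0 .$$

Next put $g_i=gS_i/\delta_i$. This function is nonnegative and vanishes on the support of $G_i^+$, so

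$$\delta_i^{-1}\int g_i\,d(G_i^*-G_i)\ge\delta_i^{-1}\int g_i\,d(G_i^+-G_i).$$

The right-hand side tends to zero by (4) and (15). Hence $\Lambda(-qg)\ge0$. The nonzero polynomial $A=P^2-q$ is therefore nonnegative on $X$ and satisfies $\Lambda(Ag)\ge0$ for all such $g$.

Let $\Pi$ be the product of the linear factors of $A$ whose zeros lie in $X$, with their multiplicities, signed so that $A/\Pi>0$ on $X$. Let $s$ be its degree, which may be zero. Then $\Pi\ge0$ on $X$. Replacing $g$ by the smooth function $g\Pi/A$ shows that $g\mapsto\Lambda(\Pi g)$ is a positive functional. There is consequently a finite nonnegative measure $\sigma$ on $X$ with

$$\Lambda(\Pi g)=\int g\,d\sigma \tag{19}$$

for every smooth $g$.

By (17), each of $P^2$, $-q$ and $D-q$ lies between zero and a multiple of $A$ on $X$. These functions are analytic, so each is divisible by $\Pi$, including at the endpoints of $X$. Write $D=\Pi V$. By (18) and (19), $\int V\,d\sigma>0$. Thus $\sigma\ne0$, and $V$ is positive somewhere in $X$.

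*Step 3: counting zeros.* Since $\partial_yf(y\mid x)=xf(y\mid x)$, equation (19) gives

$$\Pi(\partial_y)\,u(y)=\int f(y\mid x)\,d\sigma(x)>0$$

for every real $y$. Up to sign, $\Pi(\partial_y)$ is a product of $s$ operators $\partial_y-z=e^{zy}\partial_ye^{-zy}$ with $z$ real. By Rolle's theorem, each reduces the number of distinct real zeros by at most one. Hence $u$ has at most $s$ distinct real zeros.

Lemma 2 now shows that $D$ has at most $\min(s,2K-1)$ real zeros, counted with multiplicity. The factor $\Pi$ already supplies $s$. Therefore $s\le2K-1$ and $V$ has no zero, so that $V>0$ throughout $X$.

*Step 4: the contradiction.* The polynomial $P^2/\Pi$ has degree $2K-s\ge1$, and all its zeros lie in $X$. Dividing (17) by $\Pi$ and extending by continuity gives

$$0<V\le(D-q)/\Pi\le2\varepsilon P^2/\Pi\quad\text{on }X.$$

This fails at a zero of $P^2/\Pi$. We have proved the following.

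LEMMA 3. *Under Condition 1, there is $c_0=c_0(\nu,K,r)>0$ such that (14) holds for all $F$, all $G,G^*\in\mathcal G$ and every choice of nodes.*

### 3·5. *Rate of convergence of* PX-MM

Let $F=F^*$, so that $\eta=0$, and write

$$\mathrm{KL}(G)=\int p_{G^*}\log(p_{G^*}/p_G)\,d\nu .$$

Theorem 1, Lemma 3 and (5) give

$$\mathrm{KL}(G)-\mathrm{KL}(G^+)\ge c\|G^+-G\|^2\ge c\|G-G^*\|^2\ge c\,\mathrm{KL}(G).$$

More can be said when the interval is short. For this paragraph let $r\le1$, and take all constants to be those for $[-1,1]$. Put $\Delta=m(G^*)-m(G)$. By (10), (8) and (9),

$$\mathrm{KL}(G^+)\le\ell(G^*)-Q(G^*\mid G)\le\tfrac12\{\Delta^{\rm T}H\Delta-J(G,G^*)\}+2\varepsilon\int P^2\,dG^* .$$

Both $b(y)$ and $|f_\pm(y)^{-2}-1|$ are at most $Cre^{C|y|}$. By (7), each of $\Delta^{\rm T}H\Delta$ and $J(G,G^*)$ therefore differs from $\int(a^{\rm T}\Delta)^2\,dF$ by at most $Cr|\Delta|^2$. Further, $\varepsilon\le C|\Delta|$ by (12). Since $\|P^2\|_n\le Cr$ on $[-r,r]$, formula (3) gives $\int P^2\,dG^*\le Cr|\Delta|$. Hence $\mathrm{KL}(G^+)\le Cr|\Delta|^2\le Cr\,\mathrm{KL}(G)$.

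These two calculations establish our main theorem.

THEOREM 2. *Under Condition 1, there is $\rho=\rho(\nu,K,r)<1$ such that, for every true $G^*\in\mathcal G$ and every start $G^{(0)}\in\mathcal G$, the population* PX-MM *iterates satisfy*

$$\mathrm{KL}(G^{(t+1)})\le\rho\,\mathrm{KL}(G^{(t)})\qquad(t=0,1,\ldots).$$

*For fixed $\nu$ and $K$, one can take $\rho=O(r)$ as $r\to0$.*

## 4. FINITE SAMPLES

### 4·1. *Data close to a mixture*

Let $F$ be general again, and suppose that $\eta\le\eta_0$, where $\eta_0$ is a sufficiently small constant. By (4) and the Cauchy–Schwarz inequality,

$$J^*(G,G')\ge\Big(\int|p_G-p_{G'}|\,d\nu\Big)^2\Big/\int\frac{f_+^2}{f_-}\,d\nu\ge c\|G-G'\|^2 .$$

Definition (13) and inequality (8) therefore give $cI\le H\le CI$ and, for some constant $c_1>0$,

$$\ell(G')-\ell(G)\le\int D_G\,dG'-c_1\|G'-G\|^2\qquad(G,G'\in\mathcal G). \tag{20}$$

Let $\hat G$ maximise $\ell$ over the compact set $\mathcal G$. Put $e(G)=\ell(\hat G)-\ell(G)$ and $\delta=\|G-G^*\|$. By (12) and (13), $\|D_{G^*}\|_{2K}\le\eta$ and $\|D_G\|_{2K}\le C(\delta+\eta)$. Applying (20) in both directions and using (4), we obtain

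$$-C(\delta+\eta)\delta\le\ell(G)-\ell(G^*)\le C\eta\delta-c_1\delta^2 .$$

At $G=\hat G$ this shows that $\|\hat G-G^*\|\le C\eta$ and $0\le e(G^*)\le C\eta^2$. For every $G$ it then gives

$$e(G)\le C(\delta^2+\eta^2),\qquad\delta^2\le C\{e(G)+\eta^2\}. \tag{21}$$

If $\delta\ge\eta/c_0$, then Theorem 1, Lemma 3 and (21) yield

$$e(G)-e(G^+)\ge c\delta^2\ge c\,e(G). \tag{22}$$

If $\delta<\eta/c_0$, then $e(G^+)\le e(G)\le C\eta^2$. In either case,

$$e(G^+)\le\max\{\rho\,e(G),\,C\eta^2\} \tag{23}$$

for a constant $\rho<1$.

To reach the exact maximum, we need more in the second case. Let $\lambda(G)$ be the smallest eigenvalue of the moment matrix $(\int x^{i+j}\,dG)_{i,j=0}^{K-1}$. It is at most one, and it is positive exactly when $G$ has $K$ atoms. Suppose now that $\eta\le\eta_0\lambda$, where $\lambda=\lambda(G^*)>0$. After decreasing $\eta_0$, we have $\lambda(\hat G)\ge\lambda-C\eta\ge\lambda/2$.

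Let $\hat P$ be the node polynomial of $\hat G$, and put $\hat\delta=\|G-\hat G\|$. The polynomial $P-\hat P$ has degree at most $K-1$; let $w$ be the norm of its coefficient vector. Then

$$\tfrac12\lambda w^2\le\int(P-\hat P)^2\,d\hat G=\int P^2\,d\hat G=\int P(P-\hat P)\,d(\hat G-G)\le Cw\hat\delta .$$

It follows that $\int P^2\,d\hat G\le C\hat\delta^2/\lambda$. When $\delta<\eta/c_0$ we have $\varepsilon\le C\eta$. Thus (9) and (20) give

$$\int q\,d\hat G\ge e(G)+(c_1-C\eta/\lambda)\hat\delta^2\ge e(G)+\tfrac12c_1\hat\delta^2,$$

after a further decrease of $\eta_0$.

The expanded model contains $\mu=(1-\tau)G+\tau\hat G$. Choose a constant $\tau\in(0,1)$ with $\tau|H|\le c_1/2$. Inserting $\mu$ in (10) gives

$$e(G)-e(G^+)\ge\tau\,e(G)+\tfrac14\tau c_1\hat\delta^2. \tag{24}$$

Together, (22) and (24) give a uniform contraction of $e$ on the whole of $\mathcal G$. They also give $e(G)\ge c\hat\delta^2$, because $e(G^+)\ge0$ and, in the case of (22), $\hat\delta\le\delta+C\eta\le C\delta$. In particular, $\hat G$ is unique.

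Finally, $e(G^{(0)})\le C$ by (21). Iterating (23), and using (21) and (5) to bound KL, completes the proof of the next result.

THEOREM 3. *Under Condition 1, there are positive constants $\eta_0$, $c$, $C$ and $\rho<1$, depending only on $(\nu,K,r)$, such that the following hold for every $F$, every $G^*\in\mathcal G$, every start in $\mathcal G$ and all $t\ge0$.*

*(a) If $\eta\le\eta_0$, then $e(G^{(t)})+\mathrm{KL}(G^{(t)})\le C(\rho^t+\eta^2)$.*

*(b) If $\lambda(G^*)>0$ and $\eta\le\eta_0\lambda(G^*)$, then $\ell$ has a unique maximiser $\hat G$ over $\mathcal G$, and*

$$c\|G^{(t)}-\hat G\|^2\le e(G^{(t)})\le\rho^t\,e(G^{(0)}).$$

### 4·2. *Random samples*

Let $F$ be the empirical distribution of $N$ independent observations from $F^*$. We show that $E(\eta^2)\le C/N$, uniformly in $G^*$.

Suppose that $\phi(y,\omega)$ is smooth in $\omega$ on a compact convex set with nonempty interior, and that each of its $\omega$-derivatives has a bound of the form $Ce^{C|y|}$. Every fixed derivative of $\int\phi\,d(F-F^*)$ then has mean square at most $C/N$ at each $\omega$. Sobolev's inequality bounds the square of its supremum by the integrated squares of finitely many derivatives. The supremum therefore also has mean square at most $C/N$.

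For the first term of (13), take

$$\phi=\frac{f(y\mid x)}{\sum_k\pi_kf(y\mid x_k)},\qquad\omega=(x,x_1,\ldots,x_K,\pi_1,\ldots,\pi_{K-1}).$$

The denominator is at least $f_-(y)$ on the closed simplex, so the derivative bounds hold. The second term is the norm of a centred average of matrices with bounded second moments. For the third, take $\phi=f(y\mid x)f(y\mid x')/f_+(y)^2$ with $\omega=(x,x')$, and apply (4) in each variable.

Markov's inequality now gives $\eta^2\le C/(N\gamma)$ with probability at least $1-\gamma$, and Theorem 3 has the following consequence.

THEOREM 4. *Assume Condition 1, let the data be a random sample of size $N$ from $p_{G^*}$ with $G^*\in\mathcal G$, and let $0<\gamma<1$. There are $C$ and $\rho<1$, depending only on $(\nu,K,r)$, such that, with probability at least $1-\gamma$, the following hold simultaneously for all starts in $\mathcal G$ and all $t\ge0$.*

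*(a) If $N\ge C/\gamma$, then*

$$e(G^{(t)})+\mathrm{KL}(G^{(t)})\le C\{\rho^t+1/(N\gamma)\}.$$

*(b) If $N\lambda(G^*)^2\ge C/\gamma$, then the maximum likelihood estimate over $\mathcal G$ is unique, the iterates converge to it, and $e(G^{(t)})\le\rho^te(G^{(0)})$.*

By (a) and (5), $O(\log N)$ iterations give $\|G^{(t)}-G^*\|=O_p(N^{-1/2})$. Wu & Yang (2020, Proposition 1) bound the first Wasserstein distance between members of $\mathcal G$ by $C\|G-G'\|^{1/(2K-1)}$. The iterates thus attain the rate $N^{-1/(4K-2)}$, which is minimax for normal location mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020).

Under (b), any $G\in\mathcal G$ with $K$ distinct atoms that solves the likelihood equations is the global maximiser. At such a solution $D_G$ and $D_G'$ vanish at the atoms, so $h=0$, $q\le0$ and $G^+=G$. The contraction then forces $e(G)=0$.

### 4·3. *The sample size condition*

Up to a constant, the condition in Theorem 4(b) is necessary even to detect that there are $K$ components. Suppose that $\lambda=\lambda(G^*)>0$, and take a polynomial $g$ of degree at most $K-1$, with unit coefficient vector, such that $\int g^2\,dG^*=\lambda$. Discard its zeros of modulus greater than $2r$, replace the others by their real parts, and add zeros at the origin until there are $K-1$. The monic polynomial with these zeros is bounded in absolute value by $C|g|$ on $X$.

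The monic orthogonal polynomial $g_0$ of degree $K-1$ for $G^*$ has the least norm among monic polynomials of that degree, so $\int g_0^2\,dG^*\le C\lambda$. Its zeros support the $(K-1)$-point Gauss rule $G'$ for $G^*$. Dividing each monomial by $g_0^2$ shows that $\|G'-G^*\|\le C\lambda$. By (5), the Kullback–Leibler divergence between samples of size $N$ from the two mixtures is at most $CN\lambda^2$. No test can distinguish them reliably when $N\lambda^2$ is small.

## 5. EXPANSIONS OF THE USUAL COMPLETE-DATA MODEL

An expansion in the sense of Liu et al. (1998) keeps the complete data and preserves the observed-data model exactly. We now show why this gives no covariance adjustment for continuous mixtures when the sufficient statistics are finite in number.

In this section $y$ and $x$ may be vectors, and Condition 1 is dropped. Assume only that $\nu$ has no atoms and that $x$ ranges over an open set on which $M$ is finite. Multivariate normal components with unknown means and covariance matrices are included, by taking $y$ to be the vector of their sufficient statistics. Let $\theta$ consist of positive weights $\pi_z$ and distinct component parameters $x_z$, for $z=1,\ldots,K$. Consider densities

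$$p_{\rm X}(y,z\mid\theta_*,\alpha)=h_0(y,z)\exp\{\zeta(\theta_*,\alpha)^{\rm T}T(y,z)\}, \tag{25}$$

where $T$ is finite-dimensional and $(\theta_*,\alpha)$ ranges over an open set containing every $(\theta,\alpha_0)$. The conditions for an expansion with reduction function $R$ are

$$p_{\rm X}(y,z\mid\theta,\alpha_0)=\pi_zf(y\mid x_z),\qquad\sum_zp_{\rm X}(y,z\mid\theta_*,\alpha)=p\{y\mid R(\theta_*,\alpha)\}, \tag{26}$$

where $p(y\mid\theta)$ is the mixture density and $R(\theta,\alpha_0)=\theta$. Assume that $\zeta$ and $R$ are continuously differentiable.

At $(\theta,\alpha_0)$, move one coordinate of $\alpha$ and adjust $\theta_*$ so that $R$ is constant to first order. The complete-data score in this direction is $U_\theta=v(\theta)^{\rm T}T$, with $v$ continuous. By continuity in the parameters, (26) holds for all of them outside a single null set. Differentiating it gives

$$\sum_z\frac{\pi_z}{M(x_z)}\,e^{x_z^{\rm T}y}\,U_\theta(y,z)=0\quad\text{almost everywhere}. \tag{27}$$

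For each $z$, let $g_{z1},\ldots,g_{zk_z}$ be a basis, modulo null sets, for the span of the coordinates of $T(\cdot,z)$. Put $k=\sum_zk_z$. We claim that the $k$ functions $e^{x_z^{\rm T}y}g_{zj}(y)$ are linearly independent for a dense set of $(x_1,\ldots,x_K)$.

If not, there is an open set of $(x_1,\ldots,x_K)$ at each point of which the determinant of these functions, evaluated at $y_1,\ldots,y_k$, vanishes $\nu^k$-almost everywhere. Use of a countable dense subset and continuity shows that, for almost every $(y_1,\ldots,y_k)$, it vanishes on the whole open set. Laplace's expansion writes this determinant as

$$\sum_{(I_1,\ldots,I_K)}\pm\Big[\prod_z\det\{g_{zj}(y_i)\}_{i\in I_z,\,j\le k_z}\Big]\exp\Big(\sum_zx_z^{\rm T}\sum_{i\in I_z}y_i\Big),$$

where the sum is over ordered partitions of $\{1,\ldots,k\}$ with $|I_z|=k_z$.

Because $\nu$ has no atoms, distinct subsets of the $y_i$ almost surely have distinct sums. The exponentials are then linearly independent as functions of $(x_1,\ldots,x_K)$, so every bracket vanishes almost everywhere. However, each bracket is a product of determinants in disjoint variables, and each determinant is nonzero on a set of positive measure. This contradiction proves the claim.

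Equation (27) now gives $U_\theta=0$ for a dense set of $\theta$. The vectors $v$ with $v^{\rm T}T=0$ almost everywhere form a closed subspace, so the conclusion extends to every $\theta$.

THEOREM 5. *If $\nu$ has no atoms, then in every continuously differentiable expansion satisfying (25) and (26) the complete-data score for $\alpha$, at fixed $\theta=R(\theta_*,\alpha)$, vanishes at $\alpha_0$. Consequently the complete-data Fisher information for $\alpha$, and its cross-information with $\theta$, are both zero there.*

The covariance adjustment of Liu et al. (1998, §§ 3·3 and 3·4) requires nonsingular complete-data information for $(\theta,\alpha)$. It is therefore unavailable in this class.

## 6. DISCUSSION

Expansion plays two roles in PX-MM. It makes the M step concave, and it makes the new estimate optimal for $Q$ against all mixing distributions. The second property supplies the nonnegative polynomial $S$ on which the uniform rate depends. Gauss quadrature retains both advantages while keeping only $K$ components.

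All the rate bounds come from inequalities for a single step at an arbitrary $G$. Any other step that stays in $\mathcal G$ and does not decrease the likelihood, including an ordinary EM step constrained to $X$, may be inserted without affecting them. Also, $\varepsilon$ need not be found exactly. If an upper bound exceeding it by at most $\eta'$ is used, the proof of Theorem 3 applies with $\eta+\eta'$ in place of $\eta$.

The constant $\rho$ is obtained by compactness, and we have no explicit bound on its dependence on $K$ or on the length of a wide interval. The matrix $H$ is conservative for wide intervals, and we make no claim about computing times. When $N\lambda(G^*)^2$ is not large, we prove only that the total loglikelihood comes within $O_p(1)$ of its maximum. Finally, Theorems 1–4 do not cover unknown variances or vector component parameters. Both the reduction (1) and the count of zeros depend on the ordering of the real line, and whether a concave M step can give a uniform rate in those models remains open.
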